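\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\TMcal}{\mathcal{M}^{\mathrm{tropical}}}
\newcommand{\RBM}{\mathrm{RBM}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dlog}{\operatorname{dlog}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\Large\bf Dimension of Restricted Boltzmann Machines\\\medskip
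\large A short proof by residues and symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A restricted Boltzmann machine is a probability model whose distributions are
entrywise products, with one factor for each hidden unit. Mont\'ufar and Morton
proved that with $n$ visible and $m$ hidden binary units it has dimension
$\min\{2^n,(n+1)(m+1)\}-1$. Their proof rests on the classification of the
defective secant varieties of products of projective lines. We give a short,
self-contained proof that uses no secant varieties, no induction, and no
computation of special cases. A residue argument shows that the tangent spaces
of the factors are independent modulo one fixed subspace, and the symmetry of
the cube reduces the rest to a count. We also give a short proof of their
dimension theorem for tropical Kronecker product models, valid for an arbitrary
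hidden exponential family.

\smallskip\noindent{\em Keywords\/}: expected dimension, restricted Boltzmann
machine, Hadamard product, logarithmic differential, Kronecker product

\smallskip\noindent{\em MSC2020\/}: 62R01, 14N07, 14T90
\end{abstract}

\section{Introduction}

Many statistical models are built by multiplying simple distributions entry by
entry. Each factor brings new parameters, and one expects every parameter to
add a dimension until the probability simplex is filled. Cueto, Morton, and
Sturmfels~\cite{CMS} conjectured that this is so for the binary restricted
Boltzmann machine (RBM). Following the tropical approach of
Draisma~\cite{Draisma}, they confirmed it whenever the binary cube admits a
suitable packing or covering by Hamming balls.

Mont\'ufar and Morton~\cite{MM} obtained two main results in this direction.
They extended the packing and covering criteria to Kronecker product
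models~\cite[Theorem~24]{MM}, and they proved the RBM dimension formula for all
numbers of units~\cite[Corollary~26]{MM}. The second result is the deeper one
and is our main concern. Its proof bounds the dimension of the RBM from below
by that of a secant variety of $(\mathbb{P}^1)^n$. The latter is known by a
theorem of Catalisano, Geramita, and Gimigliano~\cite{CGG}, proved by a long
induction on schemes of fat points, with many numerical verifications and some
computer algebra. One of these secant varieties is defective, and the
corresponding RBM needs a separate treatment~\cite{CTY}. Later work has studied
secant varieties of products with projective lines by toric
degenerations~\cite{LP} and by the differential Horace lemma~\cite{Ballico},
and has extended the comparison with secant varieties to all toric
varieties~\cite{AMO}. We know of no earlier proof of the full RBM formula that
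avoids secant varieties.

We work with the product structure itself. In logarithmic coordinates, the
tangent space of a product is the sum of the tangent spaces of its factors. We
show that this sum is direct modulo the span $H$ of the integer vectors that
are tangent at every point of maximal rank. For the RBM, $H$ inherits the
symmetries of the cube, so it is a sum of Fourier levels. A single Hamming ball
then shows how much a hidden unit contributes modulo $H$, and the formula
follows. The only tools beyond linear algebra are the constant rank theorem and
basic facts about the compact Riemann surface of an algebraic curve.

The first step adapts to algebraic tori an argument of Prasad~\cite{Prasad} and
Debarre~\cite{Debarre} on sums of subvarieties of abelian varieties, reviewed
in~\cite[Section~2]{DM}. They follow a curve in a fiber of the addition map and
observe that its tangents stay in a fixed subspace. Passing from logarithmic
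differentials to integer vectors by residues is also classical; see
Ax~\cite{Ax}. The resulting formula resembles Kneser's addition theorem and may
be known to specialists; we prove it in full. For secant varieties, a role
similar to that of $H$ is played by the vertex of a cone, as in the work of
{\AA}dlandsvik~\cite{Adlandsvik}, which Blomenhofer and Casarotti~\cite{BC}
combined with group symmetry. Our contribution is to show that these ideas
determine the dimension of every binary RBM.

\medskip

Section~\ref{sec:hadamard} proves the dimension formula for Hadamard products.
Section~\ref{sec:rbm} applies it to the RBM and proves the main result,
Theorem~\ref{thm:rbm}. Section~\ref{sec:kronecker}, which is independent of
these two, treats the packing and covering criteria for Kronecker product
models. Section~\ref{sec:conclusion} comments on the scope of the method. None
of the proofs relies on a result from the papers cited above.

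\section{Hadamard Products and Their Fixed Space}
\label{sec:hadamard}

For $j=0,\ldots,m$, let $U_j$ be a non-empty Zariski open subset of a complex
affine space, and let $f_j\colon U_j\to(\C^*)^N$ be a map whose entries
$f_{j,x}$ are rational functions without zeros or poles on $U_j$. The Hadamard
product of these maps is the entrywise product
\[
f(t)=f_0(t_0)\ast\cdots\ast f_m(t_m),\qquad
t=(t_0,\ldots,t_m)\in U:=U_0\times\cdots\times U_m .
\]
Let $T_j(t_j)\subseteq\C^N$ be the image of the logarithmic Jacobian
$\dlog f_j=(df_{j,x}/f_{j,x})_x$ at $t_j$. Since the factors have separate
parameters, the image of $\dlog f$ at $t$ is
\[
T(t)=T_0(t_0)+\cdots+T_m(t_m).
\]
This is the Hadamard version of Terracini's lemma~\cite{BCK}. Let $r$ be the
maximum of $\dim T(t)$, and let $U^\circ$ be the Zariski open set on which it
is attained.

\begin{definition}
The \emph{fixed space} $H\subseteq\C^N$ is the span of the integer vectors that
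lie in $T(t)$ for every $t\in U^\circ$. We write $\pi\colon\C^N\to\C^N/H$ for
the quotient map and put $\rho_j:=\max_{t_j\in U_j}\dim\pi T_j(t_j)$.
\end{definition}

\begin{lemma}
\label{lem:sum}
We have $r=\dim H+\rho_0+\cdots+\rho_m$.
\end{lemma}

\begin{proof}
For each $w\in\Z^N\setminus H$, the condition $w\in T(t)$ defines a proper
Zariski closed subset of $U^\circ$. A countable union of such sets has measure
zero. Hence we can fix $t\in U^\circ$ with $\dim\pi T_j(t_j)=\rho_j$ for all
$j$ and
\begin{equation}
T(t)\cap\Z^N\subseteq H .
\label{eq:integer}
\end{equation}
As $\dim\pi T(t)=r-\dim H$, it suffices to show that the sum of the spaces
$\pi T_j(t_j)$ is direct. So let $v=(v_0,\ldots,v_m)\neq0$ be a tangent vector
at $t$ with $\sum_j\pi\dlog f_j(v_j)=0$. We show that every term vanishes.

Since $H$ is spanned by integer vectors, we can represent $\pi$ by an integer
matrix $M$ with kernel $H$. For $z\in(\C^*)^N$, let $z^M$ be the vector of
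Laurent monomials in $z$ whose exponents are the rows of $M$. The map $g=f^M$
satisfies $\dlog g=M\dlog f$, so it has constant rank $r-\dim H$ on $U^\circ$.
By the constant rank theorem, the fiber $F=g^{-1}(g(t))$ is a complex manifold
near $t$, with tangent space $\ker dg_t\ni v$, and $g$ maps a neighborhood of
$t$ submersively onto a manifold. For all $s\in F$ near $t$, the image of
$dg_s$ is the tangent space of that manifold at the same point $g(s)=g(t)$.
Thus $MT(s)=MT(t)$. Both $T(s)$ and $T(t)$ contain $H=\ker M$, so
\begin{equation}
T_j(s_j)\subseteq T(s)=T(t)\qquad\text{for all $j$ and all $s\in F$ near $t$.}
\label{eq:fiber}
\end{equation}

Intersect $F$ with an affine subspace through $t$ that is transversal to $F$
and meets its tangent space in the line $\C v$. The intersection is an
algebraic set which, near $t$, is a smooth curve tangent to $v$. Let $\Gamma$
be the normalization of the projective closure of its component through $t$.
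This is a compact connected Riemann surface, on which each $f_{j,x}$ is a
non-zero meromorphic function.

Fix $j$, and let $u$ be any linear form that vanishes on $T(t)$. By
Equation~\ref{eq:fiber}, the meromorphic differential
$\sum_x u_x\,df_{j,x}/f_{j,x}$ vanishes on $\Gamma$ near $t$, and hence on all
of $\Gamma$. Taking its residue at any $q\in\Gamma$ gives
$\sum_x u_x\ord_q(f_{j,x})=0$. As $u$ was arbitrary, the integer vector
$\ord_q(f_j):=(\ord_q(f_{j,x}))_x$ lies in $T(t)$. By
Equation~\ref{eq:integer} it lies in $H$, and so
\[
\ord_q(f_j^M)=M\ord_q(f_j)=0\qquad\text{for all } q\in\Gamma .
\]
The entries of $f_j^M$ therefore have no poles on $\Gamma$ and are constant
there. Differentiating along $v$ gives $M\dlog f_j(v_j)=0$, as required.
\end{proof}

\section{Binary Restricted Boltzmann Machines}
\label{sec:rbm}

In this section $\Xcal=\{0,1\}^n$, and $L\subseteq\C^\Xcal$ is the
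$(n+1)$-dimensional space of affine functions, with basis $1,x_1,\ldots,x_n$.

\begin{definition}
The model $\RBM_{n,m}$ consists of the probability distributions on $\Xcal$
that are proportional to
\[
\sum_{y\in\{0,1\}^m}\exp\Big(\ell_0(x)+\sum_{j=1}^m y_j\ell_j(x)\Big)
=e^{\ell_0(x)}\prod_{j=1}^m\big(1+e^{\ell_j(x)}\big)
\]
for some real affine functions $\ell_0,\ldots,\ell_m$.
\end{definition}

For $\tau\in(\C^*)^{n+1}$ write
$\tau^x:=\tau_0\tau_1^{x_1}\cdots\tau_n^{x_n}$. We apply
Section~\ref{sec:hadamard} with $N=2^n$ and
\[
f_0(\tau)=(\tau^x)_x,\qquad f_1(\tau)=\cdots=f_m(\tau)=(1+\tau^x)_x ,
\]
each defined on the subset of $(\C^*)^{n+1}$ where its entries are non-zero.
Applying $\tau_i\,\partial/\partial\tau_i$ to the logarithms of the entries
gives
\begin{equation}
T(t)=L+\sigma_{t_1}L+\cdots+\sigma_{t_m}L,\qquad\text{where }
\sigma_\tau(x):=\frac{\tau^x}{1+\tau^x}.
\label{eq:tangent}
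\end{equation}

\begin{proposition}
\label{prop:rank}
We have $\dim(\RBM_{n,m})+1=r=\dim H+m\rho$, where
$\rho:=\max_\tau\dim\pi(\sigma_\tau L)$.
\end{proposition}

\begin{proof}
The model is the image of the positive real parameters under
$t\mapsto f(t)/\sum_x f(t)_x$, and its dimension is the maximum rank of the
Jacobian of this map. Normalization lowers the rank by exactly one, because
$T(t)$ contains the constant functions. The positive parameters are Zariski
dense, so they meet $U^\circ$. This gives the first equality. The space $L$ has
an integer basis and lies in every $T(t)$, so $L\subseteq H$ and $\rho_0=0$.
Lemma~\ref{lem:sum} gives the second equality.
\end{proof}

We now describe $H$ and bound $\rho$. The functions
$\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $S\subseteq\{1,\ldots,n\}$, form an
orthogonal basis of $\C^\Xcal$. The \emph{Fourier level} $W_k$ is the span of
the $\chi_S$ with $|S|=k$. It has dimension $\binom nk$, and $L=W_0\oplus W_1$.

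\begin{lemma}
\label{lem:levels}
There is a set $I\subseteq\{2,\ldots,n\}$ with $H=\bigoplus_{k\notin I}W_k$.
\end{lemma}

\begin{proof}
Permutations of the coordinates and flips $x_i\mapsto1-x_i$ preserve $L$ and
permute the functions $x\mapsto\tau^x$; a flip replaces $(\tau_0,\tau_i)$ by
$(\tau_0\tau_i,\tau_i^{-1})$. By Equation~\ref{eq:tangent} they permute the
spaces $T(t)$, $t\in U^\circ$. They also preserve integer vectors, and hence
they preserve $H$. The group of flips acts on the $\chi_S$ by pairwise distinct
characters, so $H$ is spanned by some of the $\chi_S$. By permutation
invariance it is a sum of whole levels, and it contains $L=W_0\oplus W_1$.
\end{proof}

\begin{lemma}
\label{lem:unit}
If $I=\{n\}$, then $\rho\geq1$. If $I=\{k\}$ with $k<n$, then $\rho\geq n$. If
$|I|\geq2$, then $\rho\geq n+1$.
\end{lemma}

\begin{proof}
Take $\tau=(\epsilon^{-1},\epsilon,\ldots,\epsilon)$ and let $\epsilon\to0^+$.
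Then $\sigma_\tau$ tends to $1$ at the origin, to $1/2$ at the unit vectors
$e_i$, and to $0$ elsewhere. Writing $\delta_x$ for the indicator of $x$, we
get
\[
\sigma_\tau\cdot(1-x_1-\cdots-x_n)\to\delta_0,\qquad
\sigma_\tau\cdot 2x_i\to\delta_{e_i}.
\]
Rank cannot increase in a limit, so $\rho$ is at least the rank of
$\pi\delta_0,\pi\delta_{e_1},\ldots,\pi\delta_{e_n}$. By
Lemma~\ref{lem:levels} we may identify $\pi w$ with
$(\sum_x w(x)\chi_S(x))_{|S|\in I}$. Then $\pi\delta_0$ is the vector of ones,
and $\frac12\pi(\delta_0-\delta_{e_i})$ is the indicator of the sets $S$ that
contain $i$. Thus $\rho$ is at least the rank of the matrix with columns
\[
(1;\mathbf 1_S)\in\C^{1+n},\qquad |S|\in I,
\]
where $\mathbf 1_S=\sum_{i\in S}e_i$. This gives the first claim. In the other
two cases $I$ contains some $k$ with $0<k<n$. The differences of columns then
include all vectors $(0;e_i-e_{i'})$, which span a space of dimension $n-1$.
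Modulo this space, $(1;\mathbf 1_S)$ equals $(1;|S|e_1)$. Hence the matrix has
rank $n-1+\min\{|I|,2\}$.
\end{proof}

\begin{theorem}
\label{thm:rbm}
For all integers $n,m\geq0$,
\[
\dim(\RBM_{n,m})=\min\{2^n-1,\;(n+1)(m+1)-1\}.
\]
\end{theorem}

\begin{proof}
Equation~\ref{eq:tangent} gives $r\leq\min\{2^n,(n+1)(m+1)\}$, with equality if
$m=0$. So assume that $m\geq1$ and $r<2^n$. We have to show that
$r\geq(n+1)(m+1)$. Since $r=\dim H+m\rho$ by Proposition~\ref{prop:rank},
\begin{equation}
m\rho<2^n-\dim H=\sum_{k\in I}\binom nk .
\label{eq:count}
\end{equation}
This excludes $I=\emptyset$ and, by Lemma~\ref{lem:unit}, also $I=\{n\}$.

If $|I|\geq2$, then $\rho\geq n+1$ and $\dim H\geq n+1$, so
$r\geq(n+1)(m+1)$.

If $I=\{k\}$ with $2\leq k<n$, then $\rho\geq n$, and Equation~\ref{eq:count}
gives
\[
m<\frac1n\binom nk=\frac{k+1}{n(n-k)}\binom n{k+1}\leq\dim W_{k+1}.
\]
As $H$ contains $L\oplus W_{k+1}$, we again obtain
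$r\geq(n+1+m)+mn=(n+1)(m+1)$.
\end{proof}

Theorem~\ref{thm:rbm} is~\cite[Corollary~26]{MM}. The pair $(n,m)=(4,2)$, for
which the comparison with a secant variety falls short, needs no special
treatment here. Example~\ref{ex:42} in the Appendix traces the proof in that
case.

\section{Kronecker Product Models}
\label{sec:kronecker}

We turn to the packing and covering criteria. Let
$\Xcal=\Xcal_1\times\cdots\times\Xcal_n$ be a product of finite sets, with
Hamming distance $\dist$. For $1\leq k\leq n$, let $V_k\subseteq\R^\Xcal$ be
the span of the functions that depend on at most $k$ coordinates. Let $A$ be a
matrix with row span $V_k$. Let $B$ be any real matrix with columns $B_y$,
indexed by a finite set $\Ycal$, whose row span contains the constants. Put
$a=\rank(A)$ and $b=\rank(B)$.

\begin{definition}
Let $E$ range over the row span of $A\otimes B$, which is spanned by the
products $v(x)g(y)$ with $v\in V_k$ and $g$ in the row span of $B$. The
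\emph{Kronecker product model} $\Mcal_{A\otimes B}$ consists of the
distributions on $\Xcal$ proportional to $\sum_y\exp E(x,y)$. Its
\emph{tropical version} $\TMcal_{A\otimes B}$ consists of the functions
$\Phi(E)(x)=\max_yE(x,y)$, taken modulo constants.
\end{definition}

\begin{lemma}
\label{lem:ball}
For every Hamming ball $K\subseteq\Xcal$ of radius $k$, the restriction map
$V_k\to\R^K$ is an isomorphism. In particular, $|K|=a$.
\end{lemma}

\begin{proof}
Let $c$ be the center. For $z\in K$ put
$v_z(x)=\prod_{i\colon z_i\neq c_i}[x_i=z_i]$, where brackets denote
indicators. These functions span $V_k$, because
$[x_i=c_i]=1-\sum_{s\neq c_i}[x_i=s]$. Moreover, $v_z(z)=1$, while $v_z(x)=0$
if $x\neq z$ and $\dist(x,c)\leq\dist(z,c)$. Ordered by distance from $c$, the
matrix $(v_z(x))_{z,x\in K}$ is therefore unitriangular.
\end{proof}

\begin{theorem}
\label{thm:kronecker}
For any Hamming balls $K_1,\ldots,K_b\subseteq\Xcal$ of radius $k$,
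\[
|K_1\cup\cdots\cup K_b|-1\leq\dim(\TMcal_{A\otimes B})
\leq\dim(\Mcal_{A\otimes B})\leq\min\{ab,|\Xcal|\}-1 .
\]
\end{theorem}

\begin{proof}
The last inequality is a parameter count. For $E$ outside finitely many
hyperplanes, all maximizers of $E(x,\cdot)$ have the same column of $B$, for
each $x$. Call such $E$ generic, and let $h(x)$ be a maximizer. Near $E$, the
piecewise linear map $\Phi$ equals the linear map
$\Phi_h\colon E'\mapsto(E'(x,h(x)))_x$, whose image contains the constants. So
$\dim(\TMcal_{A\otimes B})+1$ is the largest rank of such a map $\Phi_h$. The
Jacobian of $E'\mapsto(\log\sum_y\exp E'(x,y))_x$ at $\alpha E$ tends to
$\Phi_h$ as $\alpha\to\infty$, which gives the middle inequality.

For the first inequality, note that the convex hull $P$ of the columns of $B$
has dimension $b-1$. Choose a chain of faces
$\emptyset=P_0\subsetneq P_1\subsetneq\cdots\subsetneq P_b=P$. For
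$j=1,\ldots,b$, choose $g_j\geq0$ in the row span of $B$ such that $g_j(y)=0$
exactly when $B_y\in P_{j-1}$. Let $c_j$ be the center of $K_j$. The function
$u_j(x)=k+\frac12-\dist(x,c_j)$ lies in $V_1\subseteq V_k$, and it is positive
on $K_j$ and negative elsewhere. Put
\[
E(x,y)=\sum_{j=1}^b\kappa^j\,u_j(x)\,g_j(y),\qquad
C_j=K_j\setminus\bigcup_{i>j}K_i .
\]
For large $\kappa$, every maximizer of $E(x,\cdot)$ maximizes the terms of this
sum lexicographically, starting from the last. Let $x\in C_j$. The terms with
index $i>j$ are non-positive, and they all vanish exactly when $B_y\in P_j$.
Among these $y$, the $j$-th term is positive exactly when $B_y\notin P_{j-1}$,
which holds for some vertex of $P_j$. So every maximizer has
$B_y\in P_j\setminus P_{j-1}$. A small perturbation makes $E$ generic and
creates no new maximizers.

It follows that $g_j\circ h$ is nowhere zero on $C_j$ and vanishes on
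$C_1,\ldots,C_{j-1}$. The image of $\Phi_h$ contains
$\sum_jv_j\cdot(g_j\circ h)$ for all $v_1,\ldots,v_b\in V_k$. By
Lemma~\ref{lem:ball} we can choose $v_1,v_2,\ldots$ in turn so that this sum
takes any prescribed values on $C_1,C_2,\ldots$. Hence
$\rank(\Phi_h)\geq\sum_j|C_j|=|K_1\cup\cdots\cup K_b|$.
\end{proof}

Since each ball has $a$ elements, the outer bounds agree in two situations.

\begin{corollary}
\label{cor:kronecker}
Both $\TMcal_{A\otimes B}$ and $\Mcal_{A\otimes B}$ have dimension
\begin{itemize}
\item $ab-1$, if some $b$ Hamming balls of radius $k$ are pairwise disjoint;
\item $|\Xcal|-1$, if some $b$ Hamming balls of radius $k$ cover $\Xcal$.
\end{itemize}
\end{corollary}

This contains~\cite[Theorem~24]{MM}, where $B$ defines a hierarchical model and
the covering balls are assumed to be disjoint. Lemma~\ref{lem:ball}, the limit
$\alpha\to\infty$, and the use of rapidly growing weights to reach a triangular
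matrix all appear in that paper, so this section streamlines its method. The
changes are to cut out each ball directly by the Hamming distance, to replace
the echelon form of $B$ by a chain of faces, and to treat packings and
coverings in one inequality.

\section{Conclusion}
\label{sec:conclusion}

The dimension of the binary RBM follows from three facts: the factors of a
Hadamard product contribute independently modulo its fixed space, this space is
a sum of Fourier levels, and one Hamming ball bounds the contribution of a
hidden unit. Because of the first fact, the hidden units never have to be
positioned relative to one another. This removes the need both for codes and
for specializations of fat points.

The argument depends on the product structure, and it does not reprove the
theorem of~\cite{CGG} on mixtures. Nor does it decide the stronger conjecture
of~\cite{CMS} that the tropical RBM always has the expected dimension.
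Lemma~\ref{lem:sum} does apply to RBMs with non-binary units, and it would be
interesting to determine their fixed spaces.

\appendix
\section*{Appendix}

\section{An Example}

\begin{example}
\label{ex:42}
Let $n=4$ and $m=2$. The Fourier levels have dimensions $1,4,6,4,1$.
Lemmas~\ref{lem:levels} and~\ref{lem:unit} give the following possibilities for
$r=\dim H+2\rho$.
\[
\begin{array}{c|cccccccc}
I&\emptyset&\{4\}&\{3\}&\{2\}&\{3,4\}&\{2,4\}&\{2,3\}&\{2,3,4\}\\ \hline
\dim H&16&15&12&10&11&9&6&5\\
\rho\geq&0&1&4&4&5&5&5&5\\
r\geq&16&17&20&18&21&19&16&15
\end{array}
\]
Since $r\leq15$, only the last column can occur. Hence $H=L$ and
$\dim(\RBM_{4,2})=14$. By contrast, the mixture model with the same number of
parameters has dimension $13$~\cite{CGG}.
\end{example}

\end{document}
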